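# LEARNING ACTIVATION FUNCTIONS IN POLYNOMIAL TIME, WITH A MATCHING LOW-DEGREE LOWER BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much data an efficient algorithm needs in order to compete with deep networks whose activation functions are learned. The networks have a fixed number $d$ of inputs, fixed depth, arbitrary width, $\ell_1$-bounded weights, and unknown activations with $s\ge2$ bounded derivatives. For inputs with a bounded density and arbitrary binary labels, a semidefinite program of size polynomial in the sample size $n$ achieves excess hinge risk $n^{-\min\{1/2,\,s/D\}}$ up to logarithms, where $D=(2d+s-1)/(2s)$. For $s\ge3$ and at least two hidden layers, this exponent cannot be improved by any normalized low-degree learner, a standard proxy for polynomial time. In particular, for $s=3$ the statistically optimal rate $n^{-1/2}$ is attained up to logarithms when $d\le17$. When $d\ge18$, the upper and lower bounds meet at the exponent $9/(d+1)$.

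## 1 INTRODUCTION

Eisenach et al. (2017) proposed estimating the activation functions of a deep network along with its weights. They expand each activation in about $n^{1/7}$ Fourier modes, the usual choice for a function with three derivatives. Their theory bounds the difference between training and test error. It leaves open whether any efficient training procedure comes close to the best network in the enlarged class, and how many examples this takes.

With unlimited computation the answer is simple: empirical risk minimization has excess risk $O(n^{-1/2})$. However, it requires a global search over the activations. An efficient method can instead ignore the network and use only the smoothness of its output, which gives $n^{-s/d}$ when $d>2s$. We locate the efficient rate between these two. It is governed by the *effective dimension*

$$D=\frac ds+\frac{s-1}{2s}.$$

This number has a simple origin. Consider the part of an activation that oscillates at frequency $\omega$. The input cube splits into $N\approx\omega^{d/s}$ cells, on each of which the input to that activation is a polynomial up to one wavelength. A cell sees $L\approx\omega^{1-1/s}$ oscillations, so fitting the cells separately takes $L$ examples per cell. But all cells share the same activation, and by the birthday paradox $\sqrt L$ examples suffice to notice that two cells show the same stretch of it. The total is $N\sqrt L\approx\omega^D$.

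Our contributions are:

- A convex program of polynomial size that competes with networks of any width and fixed depth at effective dimension $\max\{D,2s\}$, for fixed $d$, $s\ge2$ and inputs of bounded density.
- For $s\ge3$ and at least two hidden layers, a low-degree lower bound with the same exponent. It matches in every dimension for the hinge loss, and for $D\ge2s$ in regression.
- Under the same conditions, a strictly stronger lower bound for statistical query learners when $d>2s^2-s+1$. The convex program therefore outperforms all of them.

The lower bounds are unconditional for the stated classes of learners. They are evidence, not proof, about all polynomial-time algorithms.

## 2 RELATED WORKS

Horowitz & Mammen (2007) show that networks of fixed size with unknown smooth activations can be estimated at the univariate rate $n^{-2s/(2s+1)}$. Schmidt-Hieber (2020) and Huang et al. (2026) obtain dimension-free exponents for more general compositions. These estimators nearly minimize a nonconvex objective and have no running time guarantee. For our class, the best published polynomial-time rates we know use only smoothness, as in Stone (1982).

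Closest to our approach is Juditsky et al. (2009). They estimate one composition, with smoothness at most two, in the uniform norm by selecting a ridge model near each point. The dimension $1+(d-1)/s$, which corresponds to fitting cells separately, appears in their lower bound. Demanet & Ying (2007) use a related localization for warped oscillatory patterns. We take the idea of local models from these works. Our algorithm also shares information between cells, and it handles any depth.

The relaxation adapts the sparse PCA program of d'Aspremont et al. (2007) and its entrywise analysis (Berthet & Rigollet, 2013). Bounding the Rademacher complexity of a relaxation follows Barak & Moitra (2016). Telescoping a composition over frequency bands is in the spirit of Meyer (1981).

Algorithms and lower bounds for neural networks are more often studied as $d\to\infty$ (Goel & Klivans, 2019; Vempala & Wilmes, 2019; Latourelle-Vigeant & Misiakiewicz, 2026). Here $d$ is fixed, and the difficulty comes from the activations. We use the low-degree framework (Kunisky et al., 2019; Schramm & Wein, 2022) and the statistical query framework (Kearns, 1998; Feldman et al., 2017). Statistical queries are also known to be suboptimal for tensor PCA (Dudeja & Hsu, 2021).

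## 3 NETWORKS WITH LEARNED ACTIVATION FUNCTIONS

Fix integers $d,Q\ge1$ and $s\ge2$, and a number $R\ge1$. Constants $C,c>0$ may depend on these and may change from line to line. They never depend on the widths or on $n\ge2$.

### 3.1 The Model

**Definition 3.1.** The class $\mathcal F$ consists of the functions on $[0,1]^d$ computed by networks with $Q$ hidden layers of any finite widths, as follows. Node $v$ outputs $g_v(q_v)$, where the *pre-activation* $q_v$ is a linear combination of the outputs of the previous layer. The network outputs a linear combination of the last layer. Each of these combinations has coefficients of $\ell_1$ norm at most $R$. Each activation $g_v\in C^s(\mathbb R)$ satisfies $\|g_v^{(j)}\|_\infty\le R$ for $0\le j\le s$.

Biases are absorbed into the activations. Fourier activations are included when their first $s$ derivatives are bounded by $R$, so any clipping must be smooth.

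We observe $n$ independent copies of $(X,Y)$, where $X$ has a density bounded by $R$. We consider two problems.

*Classification.* The label $Y\in\{\pm1\}$ has an arbitrary conditional law. The loss $\ell$ is convex, 1-Lipschitz and $C^2$ near $0$, with $\ell'(0)<0$. The hinge and logistic losses qualify. Put

$$\mathcal L(u)=\mathbb E\,\ell(Yu(X)),\qquad \mathcal E(u)=\mathcal L(u)-\inf_{f\in\mathcal F}\mathcal L(f).$$

*Regression.* Here $|Y|\le1$ and $\mathbb E[Y\mid X]=f(X)$ for some $f\in\mathcal F$. The error of $u$ is $\|u-f\|^2$, the norm being that of $L^2$ of the law of $X$.

In both problems the learner may output a function outside $\mathcal F$.

### 3.2 Training by Convex Relaxation

Let $C_0$ be a large integer and $\omega\in\{1,2,4,\dots\}$. Put $\kappa=\lceil\omega^{1/s}\rceil$ and $N=\kappa^d$, and let $L$ be the least power of two with $L\ge C_0\omega/\kappa$. Then

$$N\sqrt L\asymp\omega^D.\tag{1}$$

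Partition $[0,1]^d$ into $N$ cubes, called *cells*, and give each the rescaled coordinate $z\in[0,1]^d$. Let $\mathcal P$ be the real polynomials in $z$ of degree less than $s$, and let $\gamma$ range over $1,2,4,\dots,L$.

- A *phase* is a $\Pi\in\mathcal P$ with integer coefficients such that $|\Pi|\le C_0\omega$ and $|\nabla\Pi|\le L$ on $[0,1]^d$. Let $E_\gamma(\Pi)=\{\gamma/2<|\nabla\Pi|\le\gamma\}$ for $\gamma>1$, and $E_1(\Pi)=\{|\nabla\Pi|\le1\}$.
- A *carrier* is an $S\in\mathcal P$ with constant term in $\{\pi m/n:0\le m<2n\}$ and other coefficients in $n^{-1}\mathbb Z\cap[-n^4,n^4]$.
- A *window* of length $\gamma$ is a set $I=\{\gamma m,\dots,\gamma m+\gamma-1\}$, $m\in\mathbb Z$, that meets $[-C_0\omega,C_0\omega]$.

A *piece* $\tau$ consists of a cell, a phase $\Pi$, a carrier $S$, an integer $0\le i\le n$ and a window $I$. For $b\in I$, its *feature* $\phi_{\tau b}$ vanishes off the cell and is given on the cell by

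$$\phi_{\tau b}=\mathbf 1\big[z\in E_{|I|}(\Pi),\ \lfloor\Pi\rfloor=b\big]\,(\Pi-b)^i\cos S.\tag{2}$$

**Definition 3.2.** The set $\mathcal S_{\omega,\gamma}$ consists of the functions $u=\sum_I\sum_{\tau,b}Z^I_{\tau b}\phi_{\tau b}$, where $I$ runs over windows of length $\gamma$, $\tau$ over pieces with window $I$, and $b$ over $I$. We require matrices $W^I,U^I$ and numbers $w_\tau$ such that:

1. $\begin{pmatrix}W^I&Z^I\\(Z^I)^\top&U^I\end{pmatrix}\succeq0$, and $W^I_{\tau\tau'}=0$ for distinct pieces in the same cell.
2. $|Z^I_{\tau b}|\le w_\tau$, and the $w_\tau$ belonging to any one cell sum to at most 1.
3. $\sum_I\big(\operatorname{tr}U^I+\operatorname{tr}W^I+\gamma^{-1/2}\sum_{\tau,\tau'}|W^I_{\tau\tau'}|\big)\le\sqrt{N\omega}+NL^{1/4}$.

This set is convex and symmetric. By the second condition, its members satisfy $|u|\le1$.

---

**Algorithm 1** Convex training with learned activations

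**Input:** The sample, and a power of two $K\le n$.

1. Form $\mathcal H=\sum_{\omega\le K}\sum_{\gamma}C_1\omega^{-s}\mathcal S_{\omega,\gamma}$, where $C_1$ is a large constant.
2. Minimize the empirical loss over $\mathcal H$ to within $1/n$. In regression, use the squared loss.
3. **return** the resulting function $\hat f$.

---

For the hinge and squared losses this is a semidefinite program. We count arithmetic operations, and evaluations of the features, the loss and its subgradient, at unit cost.

## 4 GENERALIZATION BOUNDS AND THEIR LIMITS

With independent uniform signs $\epsilon_i$, write $\mathfrak R(\mathcal H)=\mathbb E\sup_{u\in\mathcal H}|n^{-1}\sum_i\epsilon_iu(X_i)|$. We first record the statistical benchmark, which follows from standard arguments.

**Proposition 4.1.** For the hinge loss, the minimax expected excess risk over all learners is of order $n^{-1/2}$.

*Proof.* Pre-activations lie in $[-B,B]$ with $B=R^2$. On this interval,

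$$g(t)=g(-B)+g'(-B)(t+B)+\int_{-B}^Bg''(a)(t-a)_+\,da.$$

By contraction (Theorem C.6), adding a layer turns a Rademacher complexity $\mathfrak R$ into at most $C(\mathfrak R+n^{-1/2})$. So $\mathfrak R(\mathcal F)\le Cn^{-1/2}$, which gives the upper bound. The constants $\pm1$ belong to $\mathcal F$, and Le Cam's two-point bound for $\mathbb E[Y\mid X]=\pm n^{-1/2}/2$ gives the lower bound. □

### 4.1 The Polynomial-Time Rate

**Theorem 4.2.** Let $\bar D=\max\{D,2s\}$. Algorithm 1 runs in time polynomial in $n$, with an exponent depending only on $d$ and $s$.

(a) In classification, with $K$ the largest power of two not exceeding $n^{1/\bar D}$,
$$\mathbb E\,\mathcal E(\hat f)\le C(\log n)^3\,n^{-s/\bar D}.$$

(b) In regression, with $K$ the largest power of two not exceeding $n^{1/(2s+\bar D)}$,
$$\mathbb E\|\hat f-f\|^2\le C(\log n)^3\,n^{-2s/(2s+\bar D)}.$$

*Proof.* See Appendix A. We add the frequency bands of the activations one at a time. By back-propagation, each band changes the output by an average of terms that use a single shared table, read through a different polynomial in each cell. These terms lie in the relaxation. The Rademacher complexity of the relaxation is controlled by correlations between pairs of cells. □

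### 4.2 Lower Bounds

Here $X$ is uniform and $Y\in\{\pm1\}$. We write $\mathbb E_0$ for expectation when the labels are independent uniform signs.

**Definition 4.3.** A learner has *degree at most $m$* if

$$\hat f(x)=\sum_{A\subset[n],\,|A|\le m}c_A(x,X_1,\dots,X_n)\prod_{i\in A}Y_i$$

for arbitrary measurable functions $c_A$. It is *$M$-normalized* if $\mathbb E_0\|\hat f\|^2\le M$.

Kernel ridge regression has degree one. Any learner with bounded output is normalized.

**Theorem 4.4.** Let $s\ge3$ and $d,Q\ge2$. For all $\delta,M>0$ there is $c>0$ such that the following hold for all large $n$ and every learner of degree at most $n^c$.

(a) If $D>2s$ and the learner is $M$-normalized, then $\mathbb E\,\mathcal E(\hat f)\ge n^{-s/D-\delta}$ for some law of the labels.

(b) In regression, $\mathbb E\|\hat f-f\|^2\ge n^{-2s/(2s+D)-\delta}$ for some $f\in\mathcal F$.

*Proof.* See Appendix B. The hard networks are $g(a_1(x_1)+\dots+a_d(x_d))$, where $g$ has random Fourier coefficients and the $a_i$ are random at many scales. A branching argument shows that, except with exponentially small probability, two independent inner activations are nearly affinely related on only a few cells. Oscillatory integral estimates then bound the correlation between two independent networks. □

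**Definition 4.5.** A *statistical query learner* does not see the sample. It adaptively submits functions $\chi(x,y)$ of finite variance, and an oracle returns $\mathbb E\chi(X,Y)$ with any error of size at most $(\operatorname{Var}\chi(X,Y)/n)^{1/2}$.

This covers gradient descent on any model of polynomial size, provided each gradient coordinate may be perturbed adversarially by its sampling error.

**Theorem 4.6.** Let $s\ge3$ and $Q\ge2$, and suppose $D_1=1+(d-1)/s>2s$. For all $\delta,M>0$ there is $c>0$ such that the following holds for all large $n$. For every statistical query learner that makes at most $\exp(n^c)$ queries and satisfies $\|\hat f\|^2\le M$, some law of the labels and some valid oracle give $\mathcal E(\hat f)\ge n^{-s/D_1-\delta}$ with probability at least $1/2$.

*Proof.* See Appendix B.3, which uses the same networks with $a_1(t)=t$. □

## 5 COMPARISON OF RATES

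Let $s\ge3$ and $Q\ge2$, and use the hinge loss. Algorithm 1 is statistically optimal up to logarithms when $D\le2s$, that is, when

$$d\le2s^2-\frac{s-1}2.$$

In every larger dimension, normalized low-degree learners lose a power of $n$, and Algorithm 1 attains the exponent of that lower bound. Table 1 gives the case $s=3$.

Table 1: Exponents $e$ in the rate $n^{-e}$, for $s=3$, $Q\ge2$ and $d\ge18$.

| Learner | Excess hinge risk | Regression |
|---|---|---|
| Unlimited computation | $1/2$ | at least $1/2$ |
| Using only smoothness | $3/d$ | $6/(d+6)$ |
| **Algorithm 1** | $\mathbf{9/(d+1)}$ | $\mathbf{18/(d+19)}$ |
| Low degree (Theorem 4.4) | at most $9/(d+1)$ | at most $18/(d+19)$ |
| Statistical queries (Theorem 4.6) | at most $9/(d+2)$ | not treated |

## 6 DISCUSSION AND CONCLUSIONS

For efficient learners, the structure of a network with $s$-smooth learned activations divides a large input dimension by about $s$. For $s\ge3$, low-degree learners can gain no more. The obstruction is already present with two hidden layers and $d+1$ nodes. Further width, or any further fixed depth, leaves the exponent unchanged.

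The exponent in the running time of Algorithm 1 grows quickly with $d$, so it is not a practical training method. We have not shown that it is itself of low degree, and we do not derive the lower bound from a cryptographic assumption. The sharp exponent remains open for $s=2$, and for regression when $D<2s$.

## A PROOF OF THE UPPER BOUND

### A.1 Approximation

Fix $\omega$ and a cell. For $S\in\mathcal P$, let $[S]$ be the $\ell_1$ norm of its nonconstant coefficients. For a function $u$ on the cell, define

$$\|u\|_{\mathcal B}=\inf\Big\{\sum_m|c_m|(1+[S_m])^{1/4}:\ u=\sum_mc_m\cos S_m,\ S_m\in\mathcal P\Big\}.$$

This norm dominates the uniform norm and is countably subadditive. The product formula for cosines gives $\|uv\|_{\mathcal B}\le\|u\|_{\mathcal B}\|v\|_{\mathcal B}$.

**Lemma A.1.** Let $P\in\mathcal P$ and $h>0$ with $[P]\le h$. Let $\rho$ be $C^1$ on $T=[P(0)-h,P(0)+h]$. Then
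$$\|\rho\circ P\|_{\mathcal B}\le C\big(\sup\nolimits_T|\rho|+h\sup\nolimits_T|\rho'|\big).$$

*Proof.* Call the bracket $A$. Expand $\rho(t)=\sum_{m\ge0}c_m\cos\big(\pi m(t-P(0)+h)/2h\big)$ on $T$. Parseval's identity gives $\sum(1+m)^2c_m^2\le CA^2$. After substituting $t=P$, the $m$th polynomial has $[S_m]\le\pi m/2$. Cauchy–Schwarz gives $\sum(1+m)^{1/4}|c_m|\le CA$. □

In particular $\|z_i\|_{\mathcal B}\le C$, so monomials of bounded degree have bounded norm.

**Lemma A.2.** Consider a network with weights as in Definition 3.1 whose activations satisfy

$$\|g^{(j)}\|_\infty\le C\omega^{(j-s)_+}\quad\text{for all }j\ge0.\tag{3}$$

On every cell, each pre-activation can be written as $q=P+e$, where $P\in\mathcal P$, the coefficient of $z^\alpha$ in $P$ has size at most $C\kappa^{-|\alpha|}$, and $\|e\|_{\mathcal B}\le C/\omega$. Moreover, $\|g'(q)\|_{\mathcal B}\le C$.

*Proof.* The input coordinates have this form because $s\ge2$. Linear combinations of bounded $\ell_1$ norm preserve it. By induction over the layers, it suffices to show that $g(q)$ has this form whenever $q$ does.

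Since $[P]\le C/\kappa$ and $s\ge2$, Lemma A.1 and (3) give $\|g^{(j)}(P)\|_{\mathcal B}\le C\omega^{j-1}$ for all $j\ge1$. By (3), $g$ equals its Taylor series everywhere. Hence

$$\|g(q)-g(P)\|_{\mathcal B}\le\sum_{j\ge1}\frac{C\omega^{j-1}(C/\omega)^j}{j!}\le\frac C\omega,\qquad
\|g'(q)\|_{\mathcal B}\le\sum_{j\ge0}\frac{C\omega^{j}(C/\omega)^j}{j!}\le C.$$

Next write $g=g_0+\rho$, where $g_0$ is the Taylor polynomial of degree $s-1$ at $P(0)$. Lemma A.1 gives $\|\rho(P)\|_{\mathcal B}\le C\kappa^{-s}\le C/\omega$. The polynomial $g_0(P)$ has bounded degree, and its coefficient of $z^\alpha$ has size at most $C\kappa^{-|\alpha|}$. Its terms of degree at least $s$ therefore have norm at most $C/\omega$. Its remaining terms form the new $P$. □

An *atom* at frequency $\omega$ is a function that equals

$$\vartheta(\lfloor\Pi\rfloor)\,(\Pi-\lfloor\Pi\rfloor)^i\cos S$$

on each cell. The phase $\Pi$ and carrier $S$ may depend on the cell. The integer $0\le i\le n$ and the table $\vartheta:\mathbb Z\to[-1,1]$ are common to all cells. Let $\mathcal A_\omega$ be the convex hull of the atoms.

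**Lemma A.3.** For $C_0$ large enough, every $f\in\mathcal F$ is within $C(K^{-s}+1/n)$ of $\sum_{\omega\le K}C\omega^{-s}\mathcal A_\omega$ in the uniform norm.

*Proof.* Take a real even Schwartz function $\varphi$ whose Fourier transform is supported in $[-1,1]$ and equals 1 near 0. Put $g^\omega=g*\omega\varphi(\omega\,\cdot)$ for $\omega\ge1$, and $g^{1/2}=0$. The moments of $\varphi$ of positive order vanish, so $\|g-g^\omega\|_\infty\le C\omega^{-s}$. By Theorem C.1, $g^\omega$ satisfies (3), and

$$(g^\omega-g^{\omega/2})(t)=C\omega^{-s}\theta(\omega t),\qquad\|\theta^{(j)}\|_\infty\le1\ \text{ for all }j\ge0.$$

Let $f^\omega$ be the network with activations $g_v^\omega$. Then $f^{1/2}=0$, and induction over the layers gives $\|f-f^K\|_\infty\le CK^{-s}$.

Move all activations linearly from $g_v^{\omega/2}$ to $g_v^\omega$. The intermediate networks satisfy (3). By the chain rule, the derivative of the output along this path is a sum over nodes $v$ and over routes from $v$ to the output. Each term is the product of three factors:

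- the weights on the route;
- a product $p$ of fewer than $Q$ functions of the form $g'(q)$;
- the function $(g_v^\omega-g_v^{\omega/2})(q_v)$.

The absolute values of the weight products sum to at most $QR^Q$. So $f^\omega-f^{\omega/2}$ is $C\omega^{-s}$ times an average of functions $p\,\theta(\omega q)$. It remains to show that each of these is within $C/n$ of $C\mathcal A_\omega$.

On each cell, apply Lemma A.2 and round the coefficients of $\omega P$ toward zero to integers. This gives $\omega q=\Pi+e$, where $\Pi$ is a phase if $C_0$ is large, and $\|e\|_{\mathcal B}\le C$. Taylor expansion gives

$$p\,\theta(\omega q)=\sum_{i,j\ge0}\frac1{i!\,j!}\,\theta^{(i+j)}(\lfloor\Pi\rfloor)\,(\Pi-\lfloor\Pi\rfloor)^i\,pe^j,\qquad\|pe^j\|_{\mathcal B}\le C^{j+1}.$$

The terms with $i>n$ total at most $C/n$. In the cosine expansion of $pe^j$, discard the terms with $[S]>n^4$ and round the other polynomials to carriers. The resulting error is at most $C^{j+1}/n$.

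The cosines of carriers form a symmetric set. So on each cell, what remains of $pe^j$ is $C^{j+1}$ times a convex combination of them. Choosing a carrier independently in each cell, with these weights, expresses the $(i,j)$ term as $C^{j+1}/(i!\,j!)$ times an average of atoms. These coefficients have a bounded sum. □

**Lemma A.4.** The set in the indicator in (2) has volume at most $C/(N\gamma)$ in the original coordinates, where $\gamma=|I|$. For each $\Pi$ and $\gamma$, the values of $\lfloor\Pi\rfloor$ on $E_\gamma(\Pi)$ meet at most $C$ windows of length $\gamma$.

*Proof.* The first claim is trivial for $\gamma=1$. Otherwise, at each point of $E_\gamma(\Pi)$ some partial derivative has size at least $\gamma/(2\sqrt d)$. On a line in that coordinate direction, $\Pi$ has at most $s$ intervals of monotonicity. So the points of the line with such a derivative and with $\Pi\in[b,b+1)$ have length at most $C/\gamma$. Integrate over the lines and sum over the directions. The second claim follows from Theorem C.2. □

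**Lemma A.5.** $\mathcal A_\omega\subset C\sum_\gamma\mathcal S_{\omega,\gamma}$.

*Proof.* By convexity it suffices to treat one atom. Split it according to the sets $E_\gamma(\Pi)$, and fix $\gamma$. That part of the atom equals

$$\sum_I\sum_{\tau\in\Lambda_I}\sum_{b\in I}\vartheta(b)\phi_{\tau b},$$

where $\Lambda_I$ contains at most one piece from each cell. By Lemma A.4, each cell need occur in only $C$ of the sets $\Lambda_I$. Thus $t_I=|\Lambda_I|$ satisfies $\sum_It_I\le CN$.

If $t_I=0$, use zero matrices. Otherwise let $w$ be the indicator vector of $\Lambda_I$, let $\vartheta_I=(\vartheta(b))_{b\in I}$, and take

$$Z^I=w\vartheta_I^\top,\qquad W^I=\beta ww^\top,\qquad U^I=\beta^{-1}\vartheta_I\vartheta_I^\top,\qquad\beta^2=\frac{\gamma}{t_I+t_I^2\gamma^{-1/2}}.$$

Condition 1 of Definition 3.2 holds, and condition 2 holds up to a factor $C$. Window $I$ contributes at most $2\sqrt{\gamma t_I}+2t_I\gamma^{1/4}$ to condition 3. There are at most $C\omega/\gamma$ windows, so by Cauchy–Schwarz the total is at most $C(\sqrt{N\omega}+NL^{1/4})$. Divide all variables by $C$. □

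### A.2 Rademacher Complexity

**Lemma A.6.** If $\omega\le n$ and $\omega^D\le n$, then $\mathfrak R(\mathcal S_{\omega,\gamma})\le C(\log n)\,n^{-1/2}\omega^{\max\{D,1\}/2}$.

*Proof.* Put $\nu=n/N$. By (1), $\nu\ge c\sqrt\gamma$. Let $\lambda$ be a large constant times $\log n$. There are polynomially many pieces, so events of probability $O(e^{-\lambda})$ can be excluded for all pairs of pieces at once.

Let $n_{\tau b}$ count the sample points in the set in the indicator in (2). We claim that with probability at least $1-1/n$,

$$\sum_bn_{\tau b}\le C\lambda\nu,\qquad\sum_bn_{\tau b}n_{\tau'b}\le C\lambda^2\nu^2/\gamma,\tag{4}$$

for all $\tau$, and all $\tau'$ with the same window in a different cell.

Both sums increase when points are added, and a Poisson variable of mean $n$ is at least $n$ with probability at least $1/2$. At the cost of doubling the failure probability, we may therefore take a Poisson sample. Different cells are then independent.

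By Lemma A.4, $\mathbb En_{\tau b}\le C\nu/\gamma$. Theorem C.5 gives the first bound in (4), and also $n_{\tau'b}\le C\lambda(1+\nu/\gamma)$ for all $b$. Condition on points in the cell of $\tau'$ that satisfy these bounds. The second sum in (4) is then a Poisson sum with mean at most $C\lambda\nu^2/\gamma$. Its jumps are at most $C\lambda(1+\nu/\gamma)\le C\lambda\nu^2/\gamma$. Another use of Theorem C.5 proves the claim.

Return to the original sample and assume (4). Put $\eta_{\tau b}=\sum_i\epsilon_i\phi_{\tau b}(X_i)$ and $\eta_\tau=(\eta_{\tau b})_b$. Hoeffding's inequality gives $\eta_{\tau b}^2\le2\lambda n_{\tau b}$, except with probability $2e^{-\lambda}$. For pieces in different cells, $\langle\eta_\tau,\eta_{\tau'}\rangle$ is a bilinear form in two disjoint sets of signs, with variance at most $\sum_bn_{\tau b}n_{\tau'b}$. Apply Theorem C.4 with $p=\lambda$, followed by Markov's inequality. With probability at least $1-1/n$, for all such pieces,

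$$\|\eta_\tau\|^2\le C\lambda^2\nu,\qquad|\langle\eta_\tau,\eta_{\tau'}\rangle|\le C\lambda^2\nu\gamma^{-1/2}.$$

Now take $u\in\mathcal S_{\omega,\gamma}$. Writing the block matrix of Definition 3.2 as a Gram matrix and applying Cauchy–Schwarz gives

$$\Big|\sum_{\tau,b}Z^I_{\tau b}\eta_{\tau b}\Big|^2\le\operatorname{tr}U^I\sum_{\tau,\tau'}W^I_{\tau\tau'}\langle\eta_\tau,\eta_{\tau'}\rangle
\le C\lambda^2\nu\,\operatorname{tr}U^I\Big(\operatorname{tr}W^I+\gamma^{-1/2}\sum_{\tau,\tau'}|W^I_{\tau\tau'}|\Big).$$

Here distinct pieces of one cell contribute nothing, by condition 1. Take square roots, use $\sqrt{ab}\le a+b$, and sum over $I$ using condition 3:

$$\Big|\sum_i\epsilon_iu(X_i)\Big|\le C\lambda\sqrt\nu\,\big(\sqrt{N\omega}+NL^{1/4}\big)\le C\lambda\sqrt n\,\big(\omega^{1/2}+\omega^{D/2}\big).$$

Since $|u|\le1$, the excluded events add at most $2/n$ to the Rademacher complexity. □

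### A.3 Proof of Theorem 4.2

By Lemmas A.3 and A.5, for large $C_1$ every $f\in\mathcal F$ is uniformly within $C(K^{-s}+1/n)$ of $\mathcal H$. Members of $\mathcal H$ are bounded by $C\sum_\omega\omega^{-s}\log(2\omega)\le C$. Both choices of $K$ satisfy $K^{\bar D}\le n$. Summing Lemma A.6 over $\omega$ and $\gamma$ therefore gives

$$\mathfrak R(\mathcal H)\le C(\log n)^3\,n^{-1/2}K^{\bar D/2-s}.$$

Apply Theorem C.6. In classification it gives

$$\mathbb E\,\mathcal E(\hat f)\le C\big(K^{-s}+\mathfrak R(\mathcal H)+1/n\big).$$

In regression, the squared loss is Lipschitz on the relevant range, and the risk of $u$ exceeds that of $f$ by $\|u-f\|^2$. Hence

$$\mathbb E\|\hat f-f\|^2\le C\big(K^{-2s}+\mathfrak R(\mathcal H)+1/n\big).$$

Substituting the two choices of $K$ proves (a) and (b).

The number of pieces is polynomial in $n$, with an exponent depending only on $d$ and $s$. Delete the matrix entries that are fixed at zero. The feasible set then lies in a ball of polynomial radius. It contains a ball of inverse-polynomial radius about the point where $Z^I=0$, both $W^I$ and $U^I$ are $\varepsilon$ times the identity, and $w_\tau=\varepsilon$, for an inverse-polynomial $\varepsilon$. The ellipsoid method therefore finds a $1/n$-minimizer in polynomial time. □

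## B PROOFS OF THE LOWER BOUNDS

Let $s\ge3$. Fix a large integer $J$, on which constants may now depend. Let $r$ be a sufficiently large even integer, and put $k=r^J$ and $K=k^s$. Write $\mathbf e(t)=e^{2\pi it}$. For a random variable, $\|\cdot\|_p$ is its $L^p$ norm.

### B.1 Random Activation Functions

Fix a smooth $\psi$ supported in $(-1,2)$ with $\psi^{(s-1)}=1$ on $[0,1]$. Define

$$a(t)=t+\sum_{j=1}^Jr^{-js}\sum_{m\in\mathbb Z}\xi_{j,m}\,\psi(r^jt-m).$$

The $\xi_{j,m}$ have period $r^j$ in $m$ and are otherwise independent and uniform on $[-1,1]$. For $i\le s$, the $i$th derivative of level $j$ is $O(r^{-j(s-i)})$. Thus $a(t+1)=a(t)+1$, $1/2\le a'\le2$, and $|a^{(i)}|\le C$ for $1\le i\le s$.

Let $\tilde a$ be an independent copy of $a$, and put $\Phi=a\circ\tilde a^{-1}$.

**Lemma B.1.** With probability at least $1-2Je^{-r}$, the interval $\tilde a([0,1])$ can be partitioned into at most $Cr^3$ intervals $T$. Each has either $|T|\le2/k$, or $|\Phi^{(s-1)}|\ge|T|/2$ throughout $T$.

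*Proof.* Condition on $\tilde a$. Then

$$\Psi:=\Phi^{(s-1)}\circ\tilde a=\Big(\frac1{\tilde a'}\frac d{dt}\Big)^{s-1}a$$

is linear in $a$ and $C$-Lipschitz. Let $\Psi_j$ be the same expression with the levels of $a$ above $j$ removed. Then $|\Psi-\Psi_j|\le Cr^{-j-1}$.

On the level-$j$ interval $[mr^{-j},(m+1)r^{-j}]$, the only level-$j$ coefficients that enter $\Psi_j$ have indices $m-1,m,m+1$. The factor multiplying $\xi_{j,m}$ there is

$$(\tilde a')^{1-s}r^{-j}+O(r^{-2j})\ge cr^{-j}.\tag{5}$$

Declare all $r$ level-one intervals *alive*. For $j<J$, divide each alive level-$j$ interval into its $r$ children. A child is alive if $|\Psi_j|\le C_2r^{-j-1}$ at its left endpoint, and is *dead* otherwise. For $C_2$ large, $|\Psi|\ge r^{-j-1}$ throughout every dead child.

Let $V_j$ count the alive intervals of level $j$. Which intervals these are is determined by the levels below $j$. Condition on those levels and on the $\xi_{j,m}$ with odd $m$. The numbers of alive children of the even-indexed alive intervals are then independent and at most $r$. By (5), each child is alive with probability at most $C/r$, so each of these numbers has mean at most $C$.

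By Theorem C.5, their sum is at most $CV_j+r^2$, except with probability $e^{-r}$. The same holds for odd indices. So with the stated probability, $V_{j+1}\le CV_j+2r^2$ for every $j$, and hence $V_j\le Cr^2$.

The dead intervals and the alive intervals of level $J$ partition $[0,1]$, and there are at most $Cr^3$ of them. Take their images under $\tilde a$. □

Put $\Gamma(\omega,\omega')=\int_0^1\mathbf e\big(\omega a(t)-\omega'\tilde a(t)\big)\,dt$.

**Lemma B.2.** On the event of Lemma B.1, for all $\omega\ge K$,

$$\sup_{\omega'\in\mathbb Z}|\Gamma(\omega,\omega')|\le r^4k^{-1},\qquad\Big(\sum_{\omega'\in\mathbb Z}|\Gamma(\omega,\omega')|^4\Big)^{1/4}\le r^4k^{-3/4}.$$

*Proof.* We first refine the partition into at most $Cr^3\log k$ intervals $E$, each satisfying

$$|E|\le C/k\qquad\text{or}\qquad|\Phi''|\ge c|E|^{s-2}\text{ throughout }E.\tag{6}$$

For $s=3$ no refinement is needed. For $s\ge4$, consider an interval $T$ on which $|\Phi^{(s-1)}|\ge|T|/2$. Let $v$ be the measure of $\{|\Phi''|\le\lambda\}\cap T$. Theorem C.3(a) gives $v^{s-3}|T|\le C\lambda$, and so $v^{s-2}\le C\lambda$. By Rolle's theorem, $\Phi''$ has at most $s$ intervals of monotonicity in $T$. Cutting these at the levels $\pm2^ik^{2-s}$, $i\ge0$, gives $O(\log k)$ intervals satisfying (6).

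Substituting $u=\tilde a(t)$, we have $\Gamma=\sum_E\Gamma_E$, where

$$\Gamma_E(\omega,\omega')=\int_E\mathbf e\big(\omega\Phi(u)-\omega'u\big)\,(\tilde a^{-1})'(u)\,du.$$

Let $A_E=\sup_{\omega'}|\Gamma_E|$. If $|E|\le C/k$, then $A_E\le C/k$. Otherwise $|E|\ge1/k$, and Theorem C.3(b) gives $A_E\le C(K|E|^{s-2})^{-1/2}$. Because $K=k^s$ and $s\ge3$, both cases give

$$A_E\le C/k,\qquad A_E^2|E|\le Ck^{-3}.$$

Bessel's inequality gives $\sum_{\omega'}|\Gamma_E|^2\le C|E|$. Hence $\sum_{\omega'}|\Gamma_E|^4\le Ck^{-3}$. Sum over $E$ by the triangle inequality, and use $Cr^3\log k\le r^4$. □

Take independent copies $a_1,\dots,a_d$ of $a$ and independent uniform signs $\zeta_\omega$. Define

$$G(t)=K^{-1/2}\sum_{\omega=K+1}^{2K}\zeta_\omega\cos2\pi\omega t,\qquad F(x)=G\big(a_1(x_1)+\dots+a_d(x_d)\big).$$

Hoeffding's inequality on a grid of $K^2$ points shows that $\|G\|_\infty\le r$ with probability at least $1/2$. Let $\mu$ have the law of $F/(2r)$ conditioned on this event.

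**Lemma B.3.** Let $d,Q\ge2$. Then $|\mu|\le1/2$, $\|\mu\|\ge1/(4r)$, and $c_0K^{-s}\mu\in\mathcal F$ for a constant $c_0\in(0,1]$. For an independent copy $\tilde\mu$ and $1\le p\le\sqrt r$,

$$\|\langle\mu,\tilde\mu\rangle\|_p\le r^{4d}K^{-D}.$$

*Proof.* The first bound is immediate. Modulo 1, the variable $a_1(X_1)$ has density at least $1/2$, and hence so does $\sum_ia_i(X_i)$. Since $\int_0^1G^2=1/2$, we get $\|F\|^2\ge1/4$.

For membership in $\mathcal F$, multiply each $a_i$ by a small constant $c$ and by a smooth cutoff equal to 1 on $[0,1]$. Use second-layer weights $1/d$ and the activation $t\mapsto c_0K^{-s}G(dt/c)/(2r)$. For small $c_0$ this activation is admissible by Theorem C.1. Any further layers use an activation that is a small multiple of the identity on $[-1,1]$, which only changes $c_0$.

For the last claim, first omit the conditioning. Let $\Gamma_i$ be the integral of Lemma B.2 for the pair $a_i,\tilde a_i$. Then

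$$\langle F,\tilde F\rangle=\frac1{2K}\sum_{\omega,\omega'}\zeta_\omega\tilde\zeta_{\omega'}\operatorname{Re}\Big[\prod_i\Gamma_i(\omega,\omega')+\prod_i\Gamma_i(\omega,-\omega')\Big].$$

Suppose Lemma B.2 applies in all $d$ coordinates. Use its $\ell^4$ bound in two coordinates and its uniform bound in the others. For each $\omega$ this gives

$$\sum_{\omega'\in\mathbb Z}\prod_i|\Gamma_i(\omega,\omega')|^2\le r^{8d}k^{-3}k^{-2(d-2)}=r^{8d}k^{1-2d}.$$

The standard deviation of $\langle F,\tilde F\rangle$ over the signs is therefore at most $r^{4d}K^{-1/2}k^{1/2-d}=r^{4d}K^{-D}$. In all cases $|\langle F,\tilde F\rangle|\le K$. By Theorem C.4, for $2\le p\le\sqrt r$,

$$\|\langle F,\tilde F\rangle\|_p\le p\,r^{4d}K^{-D}+K(2dJe^{-r})^{1/p}\le2r^{4d+1/2}K^{-D}.$$

Conditioning multiplies this norm by at most 2. Dividing by $4r^2$ proves the claim for $p\ge2$, and smaller $p$ follow by monotonicity. □

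### B.2 Proof of Theorem 4.4

**Lemma B.4.** Let $h$ be a random function with $|h|\le1$, and draw the labels with $\mathbb E[Y\mid X,h]=h(X)$. Suppose $\|\langle h,\tilde h\rangle\|_{m+1}\le1/(2n)$ for an independent copy $\tilde h$. Then every learner of degree at most $m$ satisfies
$$|\mathbb E\langle\hat f,h\rangle|\le\big(\mathbb E_0\|\hat f\|^2/n\big)^{1/2}.$$

*Proof.* With $x$ uniform,

$$\mathbb E\langle\hat f,h\rangle=\sum_{|A|\le m}\mathbb E_{x,X_1,\dots,X_n}\Big[c_A\cdot\mathbb E_h\,h(x)\prod_{i\in A}h(X_i)\Big].$$

We have $\sum_A\mathbb Ec_A^2=\mathbb E_0\|\hat f\|^2$. The second factor in the bracket has mean square $\mathbb E\langle h,\tilde h\rangle^{|A|+1}$. These mean squares sum to at most $\sum_{t\le m}n^t(2n)^{-t-1}\le1/n$. Apply Cauchy–Schwarz. □

In both parts below, $r$ is comparable to a positive power of $n$. So for small $c$, every $m\le n^c$ satisfies $m+1\le\sqrt r$.

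*Part (a).* Let the labels have conditional mean $\mu$, and put $f=c_0K^{-s}\mu\in\mathcal F$. Taylor expansion of $\ell$ at 0 and Lemma B.3 give $\mathcal L(f)\le\ell(0)-cK^{-s}r^{-2}$. Convexity gives $\mathcal L(\hat f)\ge\ell(0)+\ell'(0)\langle\hat f,\mu\rangle$. Hence

$$\mathcal E(\hat f)\ge cK^{-s}r^{-2}+\ell'(0)\langle\hat f,\mu\rangle.\tag{7}$$

Let $r$ be the least even integer with $r^{4d}K^{-D}\le1/(2n)$. By Lemmas B.3 and B.4, the expectation of the last term in (7) has size at most $\sqrt{M/n}$. The first term is comparable to

$$n^{-(s^2J+2)/(sJD-4d)}.$$

As $J\to\infty$, the exponent tends to $s/D<1/2$. For large $J$, the first term therefore dominates, and the average of (7) exceeds $n^{-s/D-\delta}$. Some realization of $\mu$ attains at least the average.

*Part (b).* Let the labels have conditional mean $f=c_0K^{-s}\mu$. Let $r$ be the least even integer with $r^{4d}K^{-2s-D}\le1/(2n)$. Let $\varepsilon^2$ be the supremum of the learner's risk over these functions and the zero function. Then $\mathbb E_0\|\hat f\|^2\le\varepsilon^2$, so Lemma B.4 gives

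$$\varepsilon^2\ge\mathbb E\|f\|^2-2\,\mathbb E\langle\hat f,f\rangle\ge\frac{c_0^2K^{-2s}}{16r^2}-\frac{2\varepsilon}{\sqrt n}.$$

Thus $\varepsilon\ge c_0K^{-s}/(4r)-n^{-1/2}$. The first term is comparable to

$$n^{-(s^2J+1)/(sJ(2s+D)-4d)}.$$

The exponent tends to $s/(2s+D)<1/2$ as $J\to\infty$. Taking $J$ large completes the proof. □

### B.3 Proof of Theorem 4.6

Construct $\mu$ with $a_1(t)=t$. The first three claims of Lemma B.3 still hold, and so does (7). Let $p$ be an even integer in $[\sqrt r/2,\sqrt r]$, and put $u_\omega=\mathbf e\big(\omega\sum_{i\ge2}a_i(x_i)\big)$. Lemma B.2 gives

$$\|\langle u_\omega,\tilde u_\omega\rangle\|_p\le2(r^4/k)^{d-1}.$$

For a fixed unit vector $v\in L^2([0,1]^{d-1})$, Cauchy–Schwarz gives

$$\mathbb E|\langle u_\omega,v\rangle|^p=\big\langle\mathbb E(u_\omega\otimes\bar u_\omega)^{\otimes p/2},(v\otimes\bar v)^{\otimes p/2}\big\rangle\le\big(\mathbb E|\langle u_\omega,\tilde u_\omega\rangle|^p\big)^{1/2}.$$

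Now fix a real $h\in L^2([0,1]^d)$, and let $h_\omega$ be its Fourier coefficients in $x_1$. Then

$$\langle F,h\rangle=K^{-1/2}\sum_\omega\zeta_\omega\operatorname{Re}\langle u_\omega,h_\omega\rangle,\qquad\sum_\omega\|h_\omega\|^2\le\|h\|^2.$$

Theorem C.4 and Minkowski's inequality give $\|\langle F,h\rangle\|_p^2\le(2p/K)(r^4/k)^{d-1}\|h\|^2$. After conditioning and scaling,

$$\|\langle\mu,h\rangle\|_p\le r^{2d}K^{-D_1/2}\|h\|.$$

Let $r$ be the least even integer with $r^{2d}K^{-D_1/2}\le1/(6\sqrt n)$. By Markov's inequality,

$$\Pr\big[\,|\langle\mu,h\rangle|>\|h\|/(2\sqrt n)\,\big]\le3^{-p}.\tag{8}$$

Write a query as $\chi=\chi_0(x)+y\chi_1(x)$. When the labels have conditional mean $\mu$, its expectation is $\mathbb E_0\chi+\langle\mu,\chi_1\rangle$, and its variance is at least $\frac34\|\chi_1\|^2$. Let the oracle answer $\mathbb E_0\chi$ whenever that answer is valid, and answer exactly otherwise.

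Fix the learner's random bits, and consider the run in which every answer is $\mathbb E_0\chi$. Its queries and output do not depend on $\mu$. Apply (8) to each query and to the output. Since $p$ grows as a power of $n$, a union bound applies when $c$ is small. With probability at least $1/2$ over $\mu$, this is the actual run and $|\langle\hat f,\mu\rangle|\le\sqrt{M/n}$.

By Fubini's theorem, for some fixed $\mu$ the same event has probability at least $1/2$ over the random bits. Finally, $K^{-s}r^{-2}\asymp n^{-(s^2J+2)/(sJD_1-4d)}$, and the exponent tends to $s/D_1<1/2$. Taking $J$ large in (7) completes the proof. □

## C STANDARD RESULTS

**Theorem C.1** (Bernstein's inequality). If a bounded function $h$ on $\mathbb R$ has its angular frequencies in $[-\omega,\omega]$, then $\|h'\|_\infty\le\omega\|h\|_\infty$.

**Theorem C.2** (Yomdin, 1983). Let $\Pi$ be a real polynomial of degree less than $s$ in $d$ variables, and let $\gamma>0$. The set $\{\Pi(z):z\in[0,1]^d,\ |\nabla\Pi(z)|\le\gamma\}$ is covered by $C(d,s)$ intervals of length $\gamma$.

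**Theorem C.3** (Carbery et al., 1999; Stein, 1993, Chapter VIII). Let $h$ be real and smooth on an interval $T$, and let $\sigma>0$.

(a) If $|h^{(m)}|\ge\sigma$ on $T$ with $m\ge1$, then $|\{t\in T:|h(t)|\le\lambda\}|\le C_m(\lambda/\sigma)^{1/m}$.

(b) If $|h''|\ge\sigma$ on $T$ and $\rho\in C^1(T)$, then $\big|\int_Te^{ih}\rho\big|\le C\sigma^{-1/2}\big(\sup_T|\rho|+\int_T|\rho'|\big)$.

**Theorem C.4** (Hypercontractivity; O'Donnell, 2014, Chapter 9). A real polynomial $V$ of degree $m$ in independent uniform signs satisfies $\|V\|_p\le(p-1)^{m/2}\|V\|_2$ for $p\ge2$.

**Theorem C.5** (Chernoff bound). Let $V$ be a sum of independent variables in $[0,B]$, or a compound Poisson variable with jumps in $[0,B]$. Then $\Pr[V\ge2\,\mathbb EV+Bt]\le e^{-t}$.

*Proof.* Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb Ee^{V/B}\le e^{2\mathbb EV/B}$. Apply Markov's inequality. □

**Theorem C.6** (Contraction and symmetrization; Bartlett & Mendelson, 2002). If $\rho$ is $B$-Lipschitz, then $\mathfrak R(\rho\circ\mathcal H)\le2B\,\mathfrak R(\mathcal H)+|\rho(0)|n^{-1/2}$. If a loss is $B$-Lipschitz in the prediction, then an $\varepsilon$-minimizer of the empirical loss over $\mathcal H$ has expected risk within $CB\,\mathfrak R(\mathcal H)+\varepsilon$ of the infimum over $\mathcal H$, for an absolute constant $C$.
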